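\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\I{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\QQ{\mathsf{Q}}
\def\EE{\mathsf{E}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}
\def\bA{{\bf A}}
\def\bH{{\bf H}}
\def\bC{{\bf C}}
\def\bZ{{\bf Z}}
\def\cP{{\cal P}}
\def\cD{{\cal D}}
\def\cL{{\cal L}}
\def\pf{\par\noindent\textit{Proof.} }
\def\epf{$\hfill\Box$\par\medskip}

\begin{document}
\title{On lifting convergent occupation measures to convergent strategic measures in absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We ask when the projection mapping from strategic measures to occupation measures is open, for a Markov decision process that is absorbing for a given initial distribution. In total variation it always is, with the sharp constant $1$. For the weak topologies, assume that the action space is compact with at least two points, and that the transition kernel is setwise continuous in the action. Then the mapping is open if and only if, outside a countable set, the current state almost surely determines the whole history. We also give an exact criterion at each single occupation measure. If moreover there are transition densities, $L^1$-continuous in the action, then the mapping is open precisely at the strategies that are stationary outside the atoms. For atomless models of this kind, passing to the stationary strategy is, up to the actions after absorption, the only continuous right inverse of the projection. Examples show that the criterion at a single occupation measure is neither necessary nor sufficient for weakly continuous kernels.
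\bigskip

\par\noindent{\bf Keywords:} Markov decision processes. Absorbing model. Projection mapping. Open mapping. Stationary strategies.
\bigskip

\par\noindent{\bf AMS 2020 subject classification:} 90C40, 60J05, 60B10

\section{Introduction}

Consider a Markov decision process (MDP) with Borel state and action spaces and a fixed initial distribution. Suppose that it is absorbing, i.e., every strategy leads to an isolated cemetery in finite mean time. A strategy is described in full by its strategic measure, the law of the trajectory, and in part by its occupation measure, which counts the expected visits to state-action pairs. The projection mapping $O$ takes the first description to the second. It maps the space $\cP$ of strategic measures onto the space $\cD$ of occupation measures.

Feinberg and Rothblum \cite{FR} used $O$ to transfer compactness from $\cP$ to $\cD$. Piunovskiy and Zhang \cite{PZ} found that $O$ can be discontinuous in the weak topologies, and proved that, in semi-continuous models, it is continuous exactly when absorption is uniform. Dufour and Prieto-Rumeau \cite{DP1,DP2} showed that compactness of $\cD$ is equivalent to these properties, and Zhang and Zheng \cite{ZZ} compared the weak and weak-strong topologies on $\cD$. The extreme points and faces of $\cD$ are studied in \cite{DP3,DP4}. The passage from $\cP$ to $\cD$ is thus well understood.

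The convex analytic method also needs the passage back, since one computes or approximates an occupation measure and then has to produce a strategy. This suggests the following question, which we have not seen raised.
\begin{quote}
Suppose that occupation measures $\eta_n$ converge to the occupation measure of a strategy $\pi$. Are the $\eta_n$ generated by strategies whose strategic measures converge to that of $\pi$?
\end{quote}
In other words, is $O$ open? In the models of Theorem \ref{T2} below, this is the same as asking whether the best value of each bounded continuous path-dependent criterion, among the strategies with a prescribed occupation measure, depends continuously on that measure.

Our first result holds in every absorbing model. A strategy with occupation measure $\eta$ can be made to have exactly any other occupation measure $\eta'$ by altering it with probability at most the mass of $(\eta-\eta')^+$; see Theorem \ref{T1}.

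Our main results concern the weak topologies, for a compact action space and a kernel that is setwise continuous in the action. Call a state a junction for $\eta$ if the stationary strategy of $\eta$ both arrives there along more than one history and randomizes there. Theorem \ref{T2} states that $O$ is open at all points of $O^{-1}(\eta)$ if and only if the part of $\eta$ on the junctions is carried by countably many states. Theorem \ref{T3} turns this into a criterion for the openness of $O$, which can be checked on a single Markov chain. In particular, $O$ is open whenever the state space is countable, as in the example of \cite{PZ} where it is discontinuous. On the other hand, it can fail to be open in a model that is absorbed after two steps. So continuity and openness are independent properties.

For models with transition densities that are $L^1$-continuous in the action, Theorem \ref{T4} identifies the individual points of openness: they are the strategic measures that are stationary outside the atoms. If such a model is atomless, then stationary strategies are characterized, up to the actions after absorption, by a topological property of $O$.

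The closest earlier results known to us concern couplings. The set of couplings of two measures depends continuously on them \cite{Be}, and we use this fact at the atoms. For martingale couplings the analogous statement is true on the line \cite{BJMP} and false in higher dimensions \cite{BJ}. In those problems each marginal is prescribed. Here only the sum of the marginals over time is prescribed, and states can be revisited. From \cite{DP1} we borrow a dominating strategy, and the observation that no nonzero invariant measure lies below an occupation measure. Our purification step, Lemma \ref{Lpure}, is a relative of the theorem of Feinberg and Piunovskiy \cite{FP} and uses extreme points, as does \cite{DP3}; it has to allow for atoms and for non-uniform absorption. It is familiar that oscillating controls can destroy conditional independence in the limit and that densities help to preserve it; see \cite{SY}.

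The model is described in Section \ref{Smodel}, and known facts are collected in Section \ref{Sfacts}. Section \ref{Smain} states the theorems, and Section \ref{Sex} gives examples on the role of their assumptions. The proofs are in Section \ref{Sproof}, and Section \ref{Sconcl} concludes.

\section{Model description}\label{Smodel}

We use the setting of \cite{PZ}. An MDP model $\{\bX,\bA,p\}$ consists of
\begin{itemize}
\item nonempty topological Borel spaces $\bX$ and $\bA$ of states and actions;
\item a stochastic kernel $p(dy|x,a)$ on $\bX$ given $\bX\times\bA$.
\end{itemize}
There is an isolated state $0$ with $p(\{0\}|0,a)\equiv1$. We put $\bY:=\bX\setminus\{0\}$ and let $q(\cdot|x,a)$ be the restriction of $p(\cdot|x,a)$ to $\bY$. An initial distribution $\PP_0$ is fixed throughout.

On $\bH:=\bX\times(\bA\times\bX)^\infty$ the coordinates are $X_0,A_1,X_1,\dots$. The history $H_t:=(X_0,A_1,\dots,X_t)$ takes values in $\bH_t$, and $\bH^*$ is the disjoint union of the $\bH_t$, $t\ge0$. A strategy $\pi$ is a sequence of stochastic kernels $\pi_{t+1}(da|h_t)$, $t\ge0$. Its strategic measure $\PP^\pi$ is the law on $\bH$ generated by $\PP_0$, $\pi$ and $p$; we write $\PP^\pi_x$ if the initial state is $x$. The set of all $\PP^\pi$ is $\cP$, and $\EE^\PP$ is the expectation under $\PP$.

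A stochastic kernel $\sigma(da|x)$ is identified with a stationary strategy. If it is given only on $\bY$, it takes one fixed action at $0$. We say that $\PP\in\cP$ \emph{uses $\sigma$ on} a Borel set $B\subseteq\bY$ if, for all $t\ge0$,
\[
\PP(A_{t+1}\in da|H_t)=\sigma(da|X_t)\quad\mbox{a.s. on }\{X_t\in B\}.
\]

\begin{definition}
The model is absorbing (for $\PP_0$) if $T_0:=\inf\{t\ge0:X_t=0\}$ has a finite mean under each $\PP\in\cP$. The occupation measure of $\PP$ is then the finite measure
\[
O(\PP):=\sum_{t\ge0}m^\PP_t\quad\mbox{on }\bY\times\bA,\qquad m^\PP_t(\Gamma):=\PP((X_t,A_{t+1})\in\Gamma).
\]
We put $\cD:=O(\cP)$, and call the elements of $O^{-1}(\eta)$ the lifts of $\eta\in\cD$.
\end{definition}

For a finite measure $\mu$ on $\bY\times\bA$, let $\hat\mu$ be its marginal on $\bY$, let $\sigma_\mu$ be a stochastic kernel with $\mu=\hat\mu\otimes\sigma_\mu$, and let $\mu q:=\int q(\cdot|x,a)\mu(dx\times da)$. The notations $\hat\mu$ and $\mu q$ are also used for signed measures. We write $q_\sigma(\cdot|x):=\int q(\cdot|x,a)\sigma(da|x)$. Each $\eta\in\cD$ satisfies
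\begin{equation}\label{char}
\hat\eta=\PP_0|_\bY+\eta q .
\end{equation}

\begin{definition}
Let $\bA$ be compact. The model
\begin{itemize}
\item is semi-continuous (S) if $\int u(y)p(dy|x,a)$ is continuous in $a$ for each $x$ and each bounded measurable $u$;
\item is semi-continuous (W) if this integral is continuous in $(x,a)$ for each bounded continuous $u$;
\item satisfies Condition (D) if all $p(\cdot|x,a)$ are absolutely continuous with respect to one $\sigma$-finite measure $\Lambda$, and $a\mapsto p(\cdot|x,a)$ is continuous in total variation for each $x$.
\end{itemize}
\end{definition}
Condition (D) implies (S). By Scheff\'e's lemma, it holds if $\bA$ is compact and there is a transition density that is continuous in $a$.

Both $\cP$ and $\cD$ carry their weak topologies, which are metrizable.

\begin{definition}
The mapping $O$ is open at $\PP\in\cP$ if it takes each neighbourhood of $\PP$ to a neighbourhood of $O(\PP)$ in $\cD$. Equivalently, whenever $\eta_n\to O(\PP)$ in $\cD$, there are lifts of $\eta_n$ converging to $\PP$.
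\end{definition}
Thus $O$ is an open mapping if and only if it is open at each point.

\section{Some relevant facts}\label{Sfacts}

\subsection{Strategic measures}

A probability on $\bH$ belongs to $\cP$ if and only if $X_0$ has law $\PP_0$ and, for each $t$, the conditional law of $X_{t+1}$ given $(H_t,A_{t+1})$ is $p(\cdot|X_t,A_{t+1})$; see \cite{DY}. Hence $\cP$ is convex, and a controller who uses auxiliary randomization and memory still generates an element of $\cP$.

A \emph{Carath\'eodory function} is a bounded measurable function of finitely many states and actions that is continuous in the actions when the states are fixed.

\begin{proposition}[{\cite[Theorem 6.6]{Sch}, \cite[Theorem 1]{No}}]\label{PSN}
If the model is semi-continuous (S), then $\cP$ is compact, and $\PP\mapsto\EE^\PP[f]$ is continuous on $\cP$ for each Carath\'eodory function $f$.
\end{proposition}

Define the sets of atoms and of diffuse states by
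\[
\bC:=\{x\in\bY:\ \hat\eta(\{x\})>0\mbox{ for some }\eta\in\cD\},\qquad \bZ:=\bY\setminus\bC .
\]
Fix a countable dense set $\bA_0\subseteq\bA$ and a probability $\xi$ on $\bA_0$ charging each of its points. We regard $\xi$ as a stationary strategy, and put $\eta^\xi:=O(\PP^\xi)$ and $\lambda:=\hat\eta^\xi$. The next statement is essentially in \cite[Section 4]{DP1}.

\begin{proposition}\label{Pdom}
In an absorbing semi-continuous (S) model, $\hat\eta\ll\lambda$ for all $\eta\in\cD$. The set $\bC$ is the countable set of atoms of $\lambda$, and $q(\cdot|x,a)\ll\lambda$ for all $x\in\bC$ and $a\in\bA$.
\end{proposition}
\pf Let $\lambda(N)=0$. By (\ref{char}), $\PP_0(N)=0$, and for $\lambda$-a.e.\ $x$ we have $q(N|x,a)=0$ for all $a\in\bA_0$, hence for all $a\in\bA$. So $\hat\mu\ll\lambda$ implies $\mu q\ll\lambda$. By induction, $\hat m^\PP_t\ll\lambda$ for all $t$ and $\PP$, and the assertions follow. \epf

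\subsection{Couplings and selections}

The following is a form of the continuity of the set of couplings \cite{Be}. The construction in its proof is called the shadow in \cite{EN}.

\begin{proposition}\label{Pcoup}
Let $B_1,B_2$ be topological Borel spaces. Let $\gamma$ be a finite measure on $B_1\times B_2$ with marginals $\alpha$ and $\beta\le r$, where $r$ is finite. Suppose that $\alpha_n\to\alpha$ and $r_n\to r$ weakly, and that $\alpha_n(B_1)\le r_n(B_2)$. Then there are measures $\gamma_n\to\gamma$ with first marginal $\alpha_n$ and second marginal at most $r_n$.
\end{proposition}
\pf Add an isolated point $\partial$ to $B_1$. Add $\delta_\partial\otimes(r-\beta)$ to $\gamma$, and add $(r_n(B_2)-\alpha_n(B_1))\delta_\partial$ to $\alpha_n$. This reduces the claim to the case of equal masses. The case $\gamma=0$ is trivial, so we may normalize all the measures to be probabilities. Skorokhod's representation gives kernels $k_n$ taking $\alpha$ to $\alpha_n$, and $l_n$ taking $r$ to $r_n$, which move points by distances tending to $0$ in probability. Take $\gamma_n:=\int k_n(\cdot|z_1)\otimes l_n(\cdot|z_2)\,\gamma(dz_1\times dz_2)$. \epf

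\begin{proposition}[\cite{Mi}]\label{PMi}
A lower semicontinuous multifunction from a metrizable space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.
\end{proposition}

\section{Main results}\label{Smain}

None of the theorems below requires uniform absorption. The first needs no continuity or compactness assumption either.

\begin{theorem}\label{T1}
Let the model be absorbing. For each $\PP\in\cP$ and each $\eta'\in\cD$, there is a lift $\PP'$ of $\eta'$ such that
\[
\sup_{\Gamma\in{\cal B}(\bH)}|\PP(\Gamma)-\PP'(\Gamma)|\le(O(\PP)-\eta')^+(\bY\times\bA).
\]
\end{theorem}
The constant $1$ is sharp. Indeed, if $T_0\equiv1$, then $O(\PP)$ is the law of $(X_0,A_1)$, and the reverse inequality holds for every lift of $\eta'$.

For a bounded measurable function $F$ on $\bH$, put
\[
v_F(\eta):=\inf\{\EE^\PP[F]:\ O(\PP)=\eta\},\qquad\eta\in\cD .
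\]
By Theorem \ref{T1}, $v_F$ is Lipschitz in the total variation norm, with the constant $\sup F-\inf F$. Its weak continuity depends on the following notion.

\begin{definition}\label{Djun}
Let $\eta\in\cD$ and $\sigma=\sigma_\eta$. The measure $\sum_{t\ge0}\PP^\sigma(H_t\in\cdot\,,X_t\ne0)$ on $\bH^*$ has the marginal $\hat\eta$ in the last state (see Lemma \ref{Lcomp}). Let $G_\eta(dh|x)$ be its disintegration with respect to the last state. A state $x\in\bY$ is merging for $\eta$ if $G_\eta(\cdot|x)$ is not a Dirac measure. It is a junction if, in addition, $\sigma(\cdot|x)$ is not a Dirac measure. The set of junctions is denoted by $J(\eta)$.
\end{definition}
These sets are Borel, and are defined up to $\hat\eta$-null sets.

\begin{theorem}\label{T2}
Let the model be absorbing and semi-continuous (S), and let $\eta\in\cD$. The following are equivalent.
\begin{itemize}
\item[(a)] $O$ is open at every lift of $\eta$.
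\item[(b)] The restriction of $\hat\eta$ to $J(\eta)$ is concentrated on a countable set.
\item[(c)] For every bounded continuous $F$ on $\bH$, the function $v_F$ is continuous at $\eta$.
\end{itemize}
\end{theorem}

If $\bA$ is a singleton, then so is $\cP$. All the other semi-continuous (S) models are covered by the next statement.

\begin{theorem}\label{T3}
Let the model be absorbing and semi-continuous (S), with at least two actions. The following are equivalent.
\begin{itemize}
\item[(a)] $O:\cP\to\cD$ is open.
\item[(b)] There is a Borel mapping $g:\bZ\to\bH^*$ such that, under every strategy and for every $t\ge0$, $H_t=g(X_t)$ a.s.\ on $\{X_t\in\bZ\}$.
\item[(c)] There is such a mapping for the single strategy $\xi$.
\end{itemize}
In particular, $O$ is open if $\bX$ is countable.
\end{theorem}

When $O$ is not open, one would like to know which strategies can still be approximated.

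\begin{theorem}\label{T4}
Let the model be absorbing and satisfy Condition (D). For $\PP\in\cP$ and $\eta=O(\PP)$, the following are equivalent.
\begin{itemize}
\item[(a)] $O$ is open at $\PP$.
\item[(b)] $\PP$ uses $\sigma_\eta$ on $\bZ$.
\item[(c)] $O$ has a continuous right inverse $R:\cD\to\cP$ with $R(\eta)=\PP$.
\end{itemize}
The mapping $\eta\mapsto\PP^{\sigma_\eta}$ is a continuous right inverse of $O$. If $\bC=\emptyset$, it is the only one, apart from the choice of the actions at the state $0$.
\end{theorem}
The condition $\bC=\emptyset$ holds if $\PP_0$ and all the $p(\cdot|x,a)$ have no atoms in $\bY$.

\section{Examples}\label{Sex}

In the three models below, $T_0\le3$ and the transitions are deterministic and continuous. They are therefore semi-continuous (W), and $O$ is continuous.

\begin{example}\label{E1}
Let $\bY=\{1,2\}\times[0,1]$ and $\bA=\{0,1\}$, and let $\PP_0$ be uniform on $\{1\}\times[0,1]$. Under any actions, the process moves from $(1,z)$ to $(2,z)$ and then to $0$.
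\end{example}

\begin{example}\label{E2}
Let $\bY=\{s_1,s_2\}\cup[1,2]$ with $s_1,s_2$ isolated, let $\bA=[1,2]$, and let $\PP_0$ be uniform on $\{s_1,s_2\}$. Under the action $a$, the process moves from $s_1$ to $1$, from $s_2$ to $a$, and from $[1,2]$ to $0$.
\end{example}

\begin{example}\label{E3}
Let $\bY=\{s_1,s_2,s_3\}\cup[1,2]$ with the $s_i$ isolated, and let $\bA$ and $\PP_0$ be as in Example \ref{E2}. Under the action $a$, the process moves from $s_1$ and $s_2$ to $s_3$, from $s_3$ to $a$, and from $[1,2]$ to $0$.
\end{example}

\begin{proposition}\label{Pex}
\begin{itemize}
\item[(a)] In Example \ref{E1}, there is $\eta\in\cD$ such that $O$ is open at no lift of $\eta$. Hence $O$ has no continuous right inverse.
\item[(b)] In Example \ref{E2}, $O$ is not open at some lift of a finitely supported $\eta\in\cD$.
\item[(c)] In Example \ref{E3}, $O$ is open, although condition (b) of Theorem \ref{T2} fails for some $\eta\in\cD$.
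\end{itemize}
\end{proposition}
Example \ref{E1} is also semi-continuous (S), and lacks only the dominating measure of Condition (D). So that measure cannot be omitted from Theorem \ref{T4}. Examples \ref{E2} and \ref{E3} show that both implications between (a) and (b) in Theorem \ref{T2} fail if (S) is replaced with (W).

\section{Proof of the statements}\label{Sproof}

Throughout this section the model is absorbing.

\subsection{Proof of Theorem \ref{T1}}

A \emph{partial strategy} $\rho$ is a sequence of substochastic kernels $\rho_{t+1}(da|h_t)$. The missing mass is the probability that $\rho$ gives up, before choosing an action. Define measures $\alpha_t$ on $\bH_t$ and $\gamma_t$ on $\bH_t\times\bA$ by
\[
\alpha_0=\PP_0,\qquad\gamma_t=\alpha_t\otimes\rho_{t+1},\qquad\alpha_{t+1}=\gamma_t\otimes p .
\]
Let $\eta^\rho$ be the sum over $t$ of the $(x_t,a_{t+1})$-marginals of $\gamma_t$, restricted to $\bY\times\bA$. The next lemma says that a partial strategy which has not exceeded $\eta$ can be completed to a lift of $\eta$.

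\begin{lemma}\label{Lcomp}
Let $\eta^\rho\le\eta\in\cD$ and $\mu:=\eta-\eta^\rho$. Follow $\rho$ until it gives up, and any version of $\sigma_\mu$ from then on. The result is a lift of $\eta$, under which the law of $(H_t,A_{t+1})$ is at least $\gamma_t$ for all $t$.

In particular, $O(\PP^{\sigma_\eta})=\eta$, and if $\eta',\eta\in\cD$ satisfy $\eta'\le\eta$, then $\eta'=\eta$.
\end{lemma}
The two special cases are known; see \cite[Lemma 4.2]{FR} and \cite[Lemma 2.5]{DP2}.
\medskip

\pf Let $\nu$ be the subprobability law, restricted to $\bY$, of the state at which $\rho$ gives up. It is the sum over $t$ of the differences between the $x_t$-marginals of $\alpha_t$ and $\gamma_t$. Hence $\hat\eta^\rho+\nu=\PP_0|_\bY+\eta^\rho q$. Subtracting this from (\ref{char}) gives $\hat\mu=\nu+\hat\mu q_\sigma$, where $\sigma=\sigma_\mu$. Therefore
\[
\hat\mu=\sum_{j<n}\nu q_\sigma^j+\hat\mu q^n_\sigma\qquad\forall\,n\ge1 .
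\]
The mass of the last term tends to $\int\PP^\sigma_x(T_0=\infty)\hat\mu(dx)$. Suppose that this is positive. Since $\hat\mu\le\hat\eta$, we could follow a lift of $\eta$ up to a suitable deterministic time and then switch to $\sigma$, obtaining $T_0=\infty$ with positive probability. This contradicts absorption.

Thus $\mu=(\sum_{j\ge0}\nu q^j_\sigma)\otimes\sigma$, which is exactly the occupation accumulated after $\rho$ gives up. The bound on the law of $(H_t,A_{t+1})$ holds by construction. For the special cases, take $\rho=0$, or take for $\rho$ a strategy generating $\eta'$, in which case $\nu=0$. \epf

\par\noindent\textit{Proof of Theorem \ref{T1}.} Let $\PP=\PP^\pi$ and $\eta=O(\PP)$. Let $\kappa$ be a $[0,1]$-valued density of $\eta\wedge\eta'$ with respect to $\eta$, and put $\kappa(0,a):=1$. Define
\[
\rho_{t+1}(da|h_t):=\kappa(x_t,a)\pi_{t+1}(da|h_t).
\]
Then $\gamma_t$ has the density $K_t:=\prod_{s\le t}\kappa(X_s,A_{s+1})$ with respect to the $\PP$-law of $(H_t,A_{t+1})$. Hence $\eta^\rho\le\kappa\eta\le\eta'$.

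Lemma \ref{Lcomp} gives a lift $\PP'$ of $\eta'$ with $\PP'(\Gamma)\ge\EE^\PP[K_\infty\I_\Gamma]$ for all cylinder sets $\Gamma$, where $K_\infty:=\lim_tK_t$. By a monotone class argument this holds for all Borel $\Gamma$. Consequently,
\[
\PP(\Gamma)-\PP'(\Gamma)\le\EE^\PP[1-K_\infty]\le\sum_{t\ge0}\EE^\PP[1-\kappa(X_t,A_{t+1})]=\int(1-\kappa)d\eta=(\eta-\eta')^+(\bY\times\bA).
\]
Applying this also to the complement of $\Gamma$ finishes the proof. \epf

\subsection{Merging states and junctions}

The following construction will be used twice. Suppose that $\sigma(\cdot|x)$ is not Dirac on a set of positive measure, for some measure on $\bY$. Using a countable base of $\bA$, we find a subset $E$ of positive measure and a Borel set $\Gamma\subseteq\bA$ with $0<\sigma(\Gamma|x)<1$ on $E$. The function
\begin{equation}\label{vdef}
v(x,a):=\I\{x\in E\}\big(\I\{a\in\Gamma\}-\sigma(\Gamma|x)\big)
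\end{equation}
satisfies $|v|\le1$ and $\int v(x,a)\sigma(da|x)=0$, and has no zeros on $E\times\bA$.

\begin{lemma}\label{Lhist}
Let $\eta\in\cD$. There are a version $U$ of the set of non-merging states and a Borel mapping $g:U\to\bH^*$, with $g(x)$ ending in $x$, that have the following properties. Put
\[
V_{x,a}:=\{y\in U:\ g(y)=(g(x),a,y)\}\quad\mbox{if }x\in U,\qquad V_{x,a}:=\emptyset\quad\mbox{otherwise}.
\]
\begin{itemize}
\item[(a)] For $\eta$-a.e.\ $(x,a)$,
\begin{equation}\label{trace}
q(U\setminus V_{x,a}|x,a)=0 .
\end{equation}
\item[(b)] If $\PP\in\cP$ and (\ref{trace}) holds $O(\PP)$-a.e., then $H_t=g(X_t)$ $\PP$-a.s.\ on $\{X_t\in U\}$, for all $t$.
\end{itemize}
\end{lemma}
\pf Let $*$ be an extra point. By (\ref{char}) and disintegration, there is a stochastic kernel $b$ on $\{*\}\cup(\bY\times\bA)$ given $\bY$ such that
\begin{equation}\label{back}
\PP_0(dy)=\hat\eta(dy)b(*|y)\ \mbox{ on }\bY,\qquad\eta(dx\times da)q(dy|x,a)=\hat\eta(dy)b(dx\times da|y).
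\end{equation}
Induction on $t$ gives
\[
\PP^{\sigma_\eta}(H_t\in dh_t,X_t\ne0)=\hat\eta(dx_t)\,b(dx_{t-1}\times da_t|x_t)\cdots b(dx_0\times da_1|x_1)\,b(*|x_0).
\]
Let $G(\cdot|y)$ be the subprobability law of the finite history obtained by running $b$ backwards from $y$ until $*$ appears. By the last formula, $G=G_\eta$ $\hat\eta$-a.e. Let $U$ be the set where $G(\cdot|y)$ is a Dirac probability, and write it as $\delta_{g(y)}$.

For $y\in U$ there are two possibilities. Either $b(\cdot|y)=\delta_*$ and $g(y)=y$, or $b(\cdot|y)=\delta_{(x,a)}$ with $x\in U$ and $g(y)=(g(x),a,y)$. The second identity in (\ref{back}) now gives (a). The first one shows that $g(y)=y$ for $\PP_0$-a.e.\ $y\in U$, which is (b) for $t=0$. Under the assumption of (b), $X_{t+1}\in V_{X_t,A_{t+1}}$ a.s.\ on $\{X_{t+1}\in U\}$. This is the induction step. \epf

\begin{lemma}\label{Ljun}
Let $\eta\in\cD$ and $\sigma=\sigma_\eta$, and let $B\subseteq\bY$ be Borel.
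\begin{itemize}
\item[(a)] If $\hat\eta(J(\eta)\cap B)=0$, then every lift of $\eta$ uses $\sigma$ on $B$.
\item[(b)] Otherwise, there are $t\ge0$ and a lift $\PP'$ of $\eta$ such that $H_t$ has the same law under $\PP'$ and $\PP^\sigma$, whereas the laws of $(H_t,A_{t+1})$ restricted to $\{X_t\in B\}$ differ.
\end{itemize}
\end{lemma}
\pf (a) Let $\PP=\PP^\pi$ be a lift of $\eta$. By Lemma \ref{Lhist}, $\PP$ uses on $U$ the kernel that equals $\pi_{t+1}(da|g(x))$ when $g(x)\in\bH_t$. This kernel disintegrates $\eta$ on $U\times\bA$, so it coincides with $\sigma$ $\hat\eta$-a.e.\ on $U$. Since $m^\PP_t\le\eta$, the measure $\PP$ also uses $\sigma$ on the set where $\sigma$ is Dirac. These two sets cover $B$ up to a null set.

(b) Take $E\subseteq J(\eta)\cap B$ with $\hat\eta(E)>0$ and $v$ as in (\ref{vdef}). Put $w_t(x):=G_\eta(\bH_t|x)$, so that $m_t^{\PP^\sigma}=w_t\eta$ and $\sum_tw_t=1$. We claim that there are $t$ and a Borel function $u:\bH_t\to[-1,1]$ such that
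\begin{equation}\label{ucond}
\PP^\sigma(u(H_t)\ne0,\,X_t\in E)>0,\qquad\Big|\int_{\bH_t}u(h)G_\eta(dh|x)\Big|\le\sum_{s>t}w_s(x)\quad\hat\eta\mbox{-a.e.}
\end{equation}
If, for some $t$, $w_t\sum_{s>t}w_s>0$ on a non-null subset of $E$, take $u(h_t):=\sum_{s>t}w_s(x_t)$ for $x_t\in\bY$. Otherwise, for a.e.\ $x\in E$, the non-Dirac measure $G_\eta(\cdot|x)$ is concentrated on a single $\bH_t$. Then there are $t$, a Borel set $S\subseteq\bH_t$ and a non-null set $E'\subseteq E$ on which $w_t=1$ and $0<G_\eta(S|x)<1$. Take
\[
u(h_t):=\I\{x_t\in E'\}\big(\I\{h_t\in S\}-G_\eta(S|x_t)\big).
\]
In both cases (\ref{ucond}) holds; we set $u=0$ when $x_t=0$.

Let $\rho_1,\dots,\rho_t$ equal $\sigma$, let $\rho_{t+1}(da|h_t):=(1+u(h_t)v(x_t,a))\sigma(da|x_t)$, and let the later kernels be zero. The density of $\eta^\rho$ with respect to $\eta$ is
\[
\sum_{s\le t}w_s(x)+v(x,a)\int_{\bH_t}u(h)G_\eta(dh|x)\le1 .
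\]
The kernel $\rho_{t+1}$ is stochastic. So, under the lift $\PP'$ given by Lemma \ref{Lcomp}, the law of $(H_t,A_{t+1})$ has the density $1+uv$ with respect to its law under $\PP^\sigma$. This lift has the required properties. \epf

\subsection{Lifting and purification}

In this subsection the model is semi-continuous (S). The last assertion of the next lemma is due to \cite{ZZ}, for a given initial state.

\begin{lemma}\label{Lclosed}
For each Carath\'eodory function $f\ge0$ on $\bY\times\bA$, the function $\PP\mapsto\int f\,dO(\PP)$ is lower semicontinuous on $\cP$. If $\eta_n\to\eta$ in $\cD$, then every limit point of a sequence of lifts of $\eta_n$ is a lift of $\eta$, and $\int f\,d\eta_n\to\int f\,d\eta$ for each Carath\'eodory function $f$.
\end{lemma}
\pf By Proposition \ref{PSN}, $\int f\,dO(\PP)$ is a sum of nonnegative continuous functions of $\PP$. Hence a limit point $\PP$ of lifts satisfies $O(\PP)\le\eta$, and $O(\PP)=\eta$ by Lemma \ref{Lcomp}. As $\cP$ is compact, it follows that $\liminf_n\int f\,d\eta_n\ge\int f\,d\eta$ for all Carath\'eodory $f\ge0$. For a general $f$, apply this to $\|f\|_\infty\pm f$ and use the convergence of the total masses. \epf

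In particular, each $O^{-1}(\eta)$ is compact. Let
\[
\cL(\eta):=\{\PP\in O^{-1}(\eta):\ \PP\mbox{ uses }\sigma_\eta\mbox{ on }\bZ\}.
\]
This is a convex set containing $\PP^{\sigma_\eta}$. The next lemma shows that arbitrary dependence on the history at the atoms is no obstacle to lifting.

\begin{lemma}\label{Llift}
Let $\eta_n\to\eta$ in $\cD$. Suppose that all the limit points of all sequences $\QQ_n\in\cL(\eta_n)$ belong to $\cL(\eta)$. Then each $\PP\in\cL(\eta)$ is the limit of such a sequence.
\end{lemma}
\pf We prove by induction on $t$ that there are $\QQ_n\in\cL(\eta_n)$ all of whose limit points lie in the compact set
\[
{\cal K}_t:=\{\QQ\in\cP:\ H_t\mbox{ has the same law under }\QQ\mbox{ and }\PP\}.
\]
This suffices. Indeed, the sets ${\cal K}_t$ decrease to $\{\PP\}$, so their diameters tend to $0$, and then so does the distance from $\PP$ to $\cL(\eta_n)$.

For $t=0$ any sequence will do. Let $\{\QQ_n\}$ be a sequence for $t$. By Proposition \ref{PSN}, $\EE^{\QQ_n}[f(H_t)]\to\EE^\PP[f(H_t)]$ for each Carath\'eodory function $f$. For $x\in\bC\cup\{0\}$, put
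\[
\alpha^x_n:=\QQ_n(H_t\in\cdot\,,X_t=x),\qquad\gamma^x:=\PP((H_t,A_{t+1})\in\cdot\,,X_t=x).
\]
Then $\alpha^x_n$ converges weakly to the first marginal of $\gamma^x$. For $x\in\bC$, consider the occupation of $x$ that remains at time $t$:
\[
r_n^x:=\Big(\eta_n-\sum_{s<t}m_s^{\QQ_n}\Big)(\{x\}\times\cdot),\qquad r^x:=\Big(\eta-\sum_{s<t}m_s^{\PP}\Big)(\{x\}\times\cdot).
\]
By Lemma \ref{Lclosed} and the convergence just noted, $r^x_n\to r^x$ weakly. Moreover, $\alpha^x_n(\bH_t)\le r^x_n(\bA)$, and the second marginal of $\gamma^x$ is at most $r^x$. For $x=0$, the same properties hold if $r^0_n=r^0$ is the second marginal of $\gamma^0$ plus any probability on $\bA$. Proposition \ref{Pcoup} gives stochastic kernels $\kappa^x_n$ such that $\alpha_n^x\otimes\kappa^x_n\to\gamma^x$, and the second marginal of $\alpha_n^x\otimes\kappa^x_n$ is at most $r^x_n$.

For each $n$, define a partial strategy $\rho$ as follows. Its first $t$ kernels are those of $\QQ_n$. The kernel $\rho_{t+1}$ is $\kappa^x_n$ when $x_t=x\in\bC\cup\{0\}$, and is $\sigma_{\eta_n}$ when $x_t\in\bZ$. The later kernels are zero. On $\bC\times\bA$ we have $\eta^\rho\le\eta_n$ by the choice of $r^x_n$. On $\bZ\times\bA$ we have $\eta^\rho=\sum_{s\le t}m_s^{\QQ_n}\le\eta_n$. There, both $\eta^\rho$ and $\eta_n$ are disintegrated by $\sigma_{\eta_n}$, and hence so is their difference. Lemma \ref{Lcomp} therefore completes $\rho$ to some $\QQ'_n\in\cL(\eta_n)$.

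Let $\QQ'$ be a limit point of $\{\QQ'_n\}$. Then $\QQ'\in{\cal K}_t$, and $\QQ'\in\cL(\eta)$ by the assumption. The laws of $(H_t,A_{t+1})$ under $\QQ'$ and $\PP$ agree on $\{X_t\in\bZ\}$, because both measures use $\sigma_\eta$ on $\bZ$. On $\{X_t=x\}$ with $x\in\bC\cup\{0\}$, both laws equal $\gamma^x$, by Proposition \ref{PSN}. As $\bC$ is countable, the two laws coincide, and so $\QQ'\in{\cal K}_{t+1}$. \epf

The sequences that are hard to lift come from the next lemma.

\begin{lemma}\label{Lpure}
Let $\eta\in\cD$ and $\sigma=\sigma_\eta$. There are $\eta_n\to\eta$ in $\cD$ and Borel mappings $\varphi_n:\bX\to\bA$ such that $\eta_n$ is disintegrated by $\sigma$ on $\bC$ and by $\delta_{\varphi_n(x)}$ on $\bZ$.
\end{lemma}
\pf Choose a compatible totally bounded metric on $\bY\times\bA$. Let $\{f_i\}$ be uniformly dense among the nonnegative uniformly continuous functions. The integrals of the $f_i$ determine both the order and the weak convergence of finite measures.

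The set $\cP_\sigma$ of the $\PP\in\cP$ that use $\sigma$ on $\bC$ is defined by the equations
\[
\EE^\PP\Big[f(H_t)\I\{X_t\in\bC\}\Big(c(A_{t+1})-\int c(a)\sigma(da|X_t)\Big)\Big]=0,
\]
with $f,c$ bounded and continuous. It is compact by Proposition \ref{PSN}. Fix $n$. By Lemma \ref{Lclosed}, the set
\[
{\cal M}_0:=\Big\{\PP\in\cP_\sigma:\ \int f_i\,dO(\PP)\le\int f_i\,d\eta,\ i\le n\Big\}
\]
is compact, and it contains $\PP^\sigma$. For $j\ge1$, let ${\cal M}_j$ be the nonempty compact set of minimizers of $\int f_j\,dO(\PP)$ over ${\cal M}_{j-1}$. Take $\QQ_n\in\bigcap_j{\cal M}_j$ and put $\eta_n:=O(\QQ_n)$. Then
\begin{equation}\label{extreme}
\PP^\pm\in{\cal M}_0\ \mbox{ and }\ O(\PP^\pm)=\eta_n\pm\zeta\quad\Longrightarrow\quad\zeta=0 .
\end{equation}
Indeed, induction on $j$ shows that $\int f_j\,d\zeta=0$ and $\PP^\pm\in{\cal M}_j$.

Let $\sigma'$ be a version of $\sigma_{\eta_n}$ equal to $\sigma$ on $\bC$. Suppose that it is not Dirac $\hat\eta_n$-a.e.\ on $\bZ$. Take $E\subseteq\bZ$ with $\hat\eta_n(E)>0$ and $v$ as in (\ref{vdef}) for $\sigma'$. Let $\tau$ be the first entrance time to $E$, and let $\nu:=\PP^{\sigma'}(X_\tau\in\cdot\,,\tau<\infty)$. This measure is nonzero since $O(\PP^{\sigma'})=\eta_n$, and it is atomless since $E\subseteq\bZ$.

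For a Borel function $u:\bY\to[-1,1]$, let $\pi^u$ apply $(1+u(x)v(x,a))\sigma'(da|x)$ at time $\tau$, and $\sigma'$ at all other times. Its occupation measure is $\eta_n+\zeta_u$, where
\[
\zeta_u=\theta_u+\Big(\sum_{j\ge0}(\theta_uq)q^j_{\sigma'}\Big)\otimes\sigma',\qquad\theta_u:=uv\cdot(\nu\otimes\sigma').
\]
The series converges absolutely, since $|\theta_u|\le\nu\otimes\sigma'$ and the occupation under $\sigma'$ after $\tau$ is at most $\eta_n$.

The mapping $u\mapsto\zeta_u$ is linear, and $E$ splits into $n+1$ sets of positive $\nu$-measure. So some nontrivial linear combination $u$ of their indicators, with $|u|\le1$, satisfies $\int f_i\,d\zeta_u=0$ for all $i\le n$. The strategic measures of $\pi^{u}$ and $\pi^{-u}$ then belong to ${\cal M}_0$, and $\zeta_u=0$ by (\ref{extreme}). But $\hat\theta_u=0$, so $\zeta_u-\hat\zeta_u\otimes\sigma'=\theta_u\ne0$. This contradiction yields $\varphi_n$.

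It remains to show that $\eta_n\to\eta$. Along any subsequence on which $\QQ_n\to\QQ$, we have for each $i$
\[
\int f_i\,dO(\QQ)\le\liminf_n\int f_i\,d\eta_n\le\limsup_n\int f_i\,d\eta_n\le\int f_i\,d\eta .
\]
Hence $O(\QQ)\le\eta$, and $O(\QQ)=\eta$ by Lemma \ref{Lcomp}. So all these inequalities are equalities. Since $\cP$ is compact, the whole sequence $\eta_n$ converges to $\eta$. \epf

\subsection{Proof of Theorem \ref{T2}}

By Proposition \ref{Pdom}, condition (b) means that $\hat\eta(J(\eta)\cap\bZ)=0$.

\medskip\noindent(b)$\Rightarrow$(a). By Lemma \ref{Ljun}(a), $\cL(\eta)=O^{-1}(\eta)$. By Lemma \ref{Lclosed}, the assumption of Lemma \ref{Llift} then holds for every sequence $\eta_n\to\eta$, and that lemma gives (a).

\medskip\noindent(a)$\Rightarrow$(b). Suppose that (a) holds and (b) fails. Let $\sigma=\sigma_\eta$ and $\PP=\PP^\sigma$. Take $t$ and $\PP'$ from Lemma \ref{Ljun}(b) with $B=\bZ$, and take $\eta_n,\varphi_n$ from Lemma \ref{Lpure}. By (a), there are lifts $\QQ_n\to\PP$ and $\QQ'_n\to\PP'$ of $\eta_n$. We reach a contradiction by showing that the laws of $(H_t,A_{t+1})$ under $\PP$ and $\PP'$ agree on $\{X_t\in\bZ\}$.

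Split this event according to the last visit to $\bC$. Up to a null set, it is the countable disjoint union of
\[
D_*:=\{X_0,\dots,X_t\in\bZ\}\quad\mbox{and}\quad D_{s,x}:=\{X_s=x,\ X_{s+1},\dots,X_t\in\bZ\},\quad 0\le s<t,\ x\in\bC .
\]
Every lift of $\eta_n$ uses $\varphi_n$ on $\bZ$. Hence the laws of $(H_t,A_{t+1})$ under $\QQ_n$ and $\QQ'_n$ agree on $D_*$. By Proposition \ref{PSN}, so do the laws under $\PP$ and $\PP'$.

Now fix $s$ and $x$. For bounded continuous $f$ and $k$, consider the Carath\'eodory function
\[
F:=f(H_s,A_{s+1})\,k(X_{s+1},A_{s+2},\dots,X_t,A_{t+1})\,\I_{D_{s,x}} .
\]
Let $k_n(y)$ be the expectation, under $\PP^{\varphi_n}_y$, of
\[
k(X_0,A_1,\dots,X_{t-s-1},A_{t-s})\,\I\{X_0,\dots,X_{t-s-1}\in\bZ\},
\]
and let $e_n(a):=\int k_n(y)q(dy|x,a)$. For every lift $\QQ$ of $\eta_n$,
\begin{equation}\label{factor}
\EE^\QQ[F]=\EE^\QQ\big[f(H_s,A_{s+1})\I\{X_s=x\}e_n(A_{s+1})\big].
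\end{equation}
The functions $k_n$ are uniformly bounded and $L^1(\lambda)$ is separable. So, along a subsequence, $k_n$ converges weakly$^*$ in $L^\infty(\lambda)$ to a bounded Borel function $k_\infty$. By Proposition \ref{Pdom},
\[
e_n(a)\to e(a):=\int k_\infty(y)q(dy|x,a)\qquad\forall\,a\in\bA,
\]
and $e$ is continuous by (S). Since $m_s^\QQ\le\eta_n$, replacing $e_n$ with $e$ in (\ref{factor}) causes an error of at most
\[
\|f\|_\infty\,\hat\eta_n(\{x\})\int|e_n(a)-e(a)|\,\sigma(da|x).
\]
This tends to $0$ by dominated convergence, the masses of the $\eta_n$ being bounded. Taking $\QQ=\QQ_n$ and using Proposition \ref{PSN}, we obtain
\[
\EE^\PP[F]=\EE^\PP\big[f(H_s,A_{s+1})\I\{X_s=x\}e(A_{s+1})\big].
\]
Taking $\QQ=\QQ'_n$ gives the same formula for $\PP'$, with the same function $e$. As $s<t$, the right-hand sides depend only on the law of $H_t$, so they are equal. The products $fk$ determine finite measures on $\bH_t\times\bA$. Thus the two laws also agree on $D_{s,x}$, as required.

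\medskip\noindent(a)$\Rightarrow$(c). By Lemma \ref{Lclosed} and the compactness of $\cP$, the infimum defining $v_F$ is attained and $v_F$ is lower semicontinuous. Applying (a) to a minimizing lift of $\eta$ gives the upper semicontinuity at $\eta$.

\medskip\noindent(c)$\Rightarrow$(a). If (a) fails, there are a lift $\PP$ of $\eta$ and a sequence $\eta_n\to\eta$ such that the compact convex sets $O^{-1}(\eta_n)$ avoid a fixed neighbourhood of $\PP$. Along a subsequence, they converge in the Hausdorff metric to a compact convex set ${\cal K}$ not containing $\PP$. The Hahn--Banach theorem gives a bounded continuous $F$ with
\[
v_F(\eta)\le\EE^\PP[F]<\min_{\QQ\in{\cal K}}\EE^\QQ[F]=\lim_nv_F(\eta_n).
\]
So (c) fails. \epf

\subsection{Proof of Theorem \ref{T3}}

(b)$\Rightarrow$(a). For each $\eta\in\cD$, condition (b) applied to $\sigma_\eta$ shows that $\hat\eta$-a.e.\ state of $\bZ$ is non-merging. Theorem \ref{T2} applies.

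\medskip\noindent(a)$\Rightarrow$(c). As $\xi$ is not Dirac, all the merging states for $\eta^\xi$ are junctions. By Theorem \ref{T2}, $\lambda$-a.e.\ state of $\bZ$ is non-merging, and Lemma \ref{Lhist} gives (c).

\medskip\noindent(c)$\Rightarrow$(b). Take $U$, $g$ and $V_{x,a}$ from Lemma \ref{Lhist} for $\eta^\xi$. By (c), $\lambda(\bZ\setminus U)=0$. For $\lambda$-a.e.\ $x$, the equality (\ref{trace}) holds for all $a\in\bA_0$. Fix such an $x$, and let $a\notin\bA_0$. Choose distinct $a^j\in\bA_0$ converging to $a$. The sets $V_j:=V_{x,a^j}$ are disjoint subsets of $U$. Hence, by (S),
\[
q(V_j|x,a)=\lim_iq(V_j|x,a^i)=0\quad\forall\,j,\qquad q\Big(U\setminus\bigcup_jV_j\Big|x,a\Big)=\lim_iq\Big(U\setminus\bigcup_jV_j\Big|x,a^i\Big)=0 .
\]
Thus $q(U|x,a)=0$. We conclude that, for $\lambda$-a.e.\ $x$, (\ref{trace}) holds for all $a\in\bA$.

By Proposition \ref{Pdom}, for each $\PP\in\cP$ the equality (\ref{trace}) holds $O(\PP)$-a.e., and $\bZ\setminus U$ is a.s.\ not visited. Lemma \ref{Lhist}(b) now gives (b), with $g$ extended by a constant outside $U$.

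Finally, if $\bX$ is countable, then condition (b) of Theorem \ref{T2} holds for all $\eta$. \epf

\subsection{Proof of Theorem \ref{T4}}

\begin{lemma}\label{Ldens}
Assume Condition (D). Let $\eta_n\to\eta$ in $\cD$, and let $B\subseteq\bY$ be Borel. If $\QQ_n$ are lifts of $\eta_n$ that use $\sigma_{\eta_n}$ on $B$, and $\QQ_n\to\QQ$, then $\QQ$ is a lift of $\eta$ that uses $\sigma_\eta$ on $B$.
\end{lemma}
\pf By Lemma \ref{Lclosed}, $\QQ$ is a lift of $\eta$.

\emph{Step 1.} Let $\mu_n,\mu$ be signed measures on $\bY\times\bA$ with $|\mu_n|\le M\eta_n$ and $|\mu|\le M\eta$, where $M$ is a constant. Suppose that $\int f\,d\mu_n\to\int f\,d\mu$ for all Carath\'eodory $f$. We show that $\mu_nq\to\mu q$ in total variation.

Regard $q(\cdot|x,a)$ as an element of the separable space $L^1(\Lambda)$. The mapping $\Phi(x):=(a\mapsto q(\cdot|x,a))$ takes values in the separable Banach space $C(\bA,L^1(\Lambda))$. It is Borel, because its evaluations are weakly measurable. Given $\varepsilon>0$, tightness provides a compact set $K$ in this space such that $W:=\Phi^{-1}(K)$ satisfies $\hat\eta(\bY\setminus W)<\varepsilon$.

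The set $\{q(\cdot|x,a):x\in W,a\in\bA\}$ is relatively compact in $L^1(\Lambda)$. The vectors $(\I_W\mu_n)q$ lie in a fixed multiple of its closed absolutely convex hull, which is compact. They converge weakly to $(\I_W\mu)q$, and therefore in norm. By Lemma \ref{Lclosed}, $\hat\eta_n(\bY\setminus W)\to\hat\eta(\bY\setminus W)$. Hence $\limsup_n\|\mu_nq-\mu q\|\le2M\varepsilon$, which proves the claim.

\emph{Step 2.} By Step 1 and (\ref{char}), $\hat\eta_n\to\hat\eta$ in total variation. Fix a continuous function $c$ on $\bA$, and put
\[
c_n(y):=\int c(a)\sigma_{\eta_n}(da|y),\qquad c_\infty(y):=\int c(a)\sigma_\eta(da|y).
\]
For each bounded Borel function $l$, Lemma \ref{Lclosed} gives
\begin{equation}\label{young}
\int lc_n\,d\hat\eta=\int l(y)c(a)\,\eta_n(dy\times da)+o(1)\to\int lc_\infty\,d\hat\eta .
\end{equation}

\emph{Step 3.} Fix $t$ and a bounded continuous function $f$ of $(H_{t-1},A_t)$, with $f=1$ if $t=0$. Define signed measures on $\bY$ by
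\[
\nu_n(\Gamma):=\EE^{\QQ_n}[f\,\I\{X_t\in\Gamma\}],\qquad\nu(\Gamma):=\EE^{\QQ}[f\,\I\{X_t\in\Gamma\}].
\]
Then $\nu_n\to\nu$ in total variation. This is trivial for $t=0$. For $t\ge1$ it follows from Step 1 and Proposition \ref{PSN}, with $\mu_n:=\EE^{\QQ_n}[f\,\I\{(X_{t-1},A_t)\in\cdot\}]$. Moreover, $\nu$ has a bounded density with respect to $\hat\eta$. So, for each bounded Borel function $k$ vanishing outside $B$, (\ref{young}) gives
\[
\EE^{\QQ}[f\,k(X_t)c(A_{t+1})]=\lim_n\int kc_n\,d\nu_n=\int kc_\infty\,d\nu=\EE^\QQ[f\,k(X_t)c_\infty(X_t)].
\]
This means that $\QQ$ uses $\sigma_\eta$ on $B$. \epf

\par\noindent\textit{Proof of Theorem \ref{T4}.} (a)$\Rightarrow$(b). Take $\eta_n$ from Lemma \ref{Lpure}, and lifts of $\eta_n$ converging to $\PP$. These lifts use $\sigma_{\eta_n}$ on $\bZ$, because this kernel is Dirac there. Apply Lemma \ref{Ldens} with $B=\bZ$.

(b)$\Rightarrow$(c). By Lemma \ref{Ldens}, the multifunction $\cL$ has compact values, and the assumption of Lemma \ref{Llift} always holds. Hence $\cL$ is lower semicontinuous on $\cD$. Take continuous functions $F_i:\bH\to[0,1]$ that separate measures. The mapping $\QQ\mapsto(2^{-i}\EE^\QQ[F_i])_{i\ge1}$ is an affine homeomorphism of the compact set $\cP$ onto a subset of $\ell^2$. Proposition \ref{PMi} gives a continuous selection of $\cL$ through $(\eta,\PP)$.

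(c)$\Rightarrow$(a). If $\eta_n\to\eta$, then the lifts $R(\eta_n)$ converge to $\PP$.

If $\eta_n\to\eta$, then by Lemma \ref{Ldens} with $B=\bY$, each limit point of $\PP^{\sigma_{\eta_n}}$ uses $\sigma_\eta$ on $\bY$. It also takes the fixed action at $0$, so it equals $\PP^{\sigma_\eta}$. Thus $\eta\mapsto\PP^{\sigma_\eta}$ is continuous. If $\bC=\emptyset$, then $\bZ=\bY$, and the uniqueness follows from (c)$\Rightarrow$(b). \epf

\begin{remark}\rm
Under Condition (D) with $\bC=\emptyset$, the conditions of Theorem \ref{T2} hold if and only if $\sigma_\eta$ is Dirac $\eta q$-a.e. That is, the strategy $\sigma_\eta$ must almost surely not randomize after the first step. Indeed, each $y$ belongs to $V_{x,a}$ for at most one pair $(x,a)$, and $\eta$ is atomless. By Fubini's theorem, $\Lambda(V_{x,a})=0$ for $\eta$-a.e.\ $(x,a)$. Together with (\ref{trace}) this gives $\eta q(U)=0$, so $\eta q$-a.e.\ state is merging. Conversely, an $\eta q$-null set is visited only at time $0$, so $\hat\eta$-almost all of its states are non-merging.
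\end{remark}

\subsection{Proof of Proposition \ref{Pex}}

(a) Let $d_n(z)$ be the $n$th binary digit of $z$. Define deterministic stationary strategies by
\[
\varphi_n(1,z)=\varphi_n(2,z)=\varphi'_n(1,z)=d_n(z),\qquad\varphi'_n(2,z)=1-d_n(z).
\]
Both sequences of occupation measures converge to the occupation measure $\eta$ of the strategy that tosses a fair coin at each step. The event $\{A_1=A_2\}$ is open and closed. It has probability $1$ under all the lifts of the first sequence, and probability $0$ under all the lifts of the second. So no element of $\cP$ is a limit of lifts of both sequences.

(b) Let $\varphi_n(s_1)=\varphi_n(1)=1$, $\varphi_n(s_2)=1+1/n$, and $\varphi_n(y)=2$ for $y\in(1,2]$. The occupation measures $\eta_n$ of these strategies converge to
\[
\eta=\tfrac12\big(\delta_{(s_1,1)}+\delta_{(s_2,1)}+\delta_{(1,1)}+\delta_{(1,2)}\big)\in\cD .
\]
The open event $\{X_0=s_1,A_2>1\}$ is null under each lift of $\eta_n$, but it has probability $1/4$ under $\PP^{\sigma_\eta}$. So $O$ is not open at $\PP^{\sigma_\eta}$.

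(c) The trajectory is a continuous function of the three blocks $(X_0,A_1)$, $(A_2,A_3)$ and $(A_4,A_5,\dots)$. Every joint law of these blocks with $X_0\sim\PP_0$ defines a strategic measure. Since $X_2=A_2$, the occupation measure is determined by the laws of the first two blocks. These laws are its restrictions to the open and closed sets $\{s_1,s_2\}\times\bA$ and $[1,2]\times\bA$.

If $\eta_n\to O(\PP)$, Proposition \ref{Pcoup} gives couplings of the two restrictions of $\eta_n$ that converge to the $\PP$-law of the first two blocks. A second application attaches the third block. Hence $O$ is open. For the strategy that chooses all the actions uniformly, $\hat\eta$ is the Lebesgue measure on $[1,2]$, and almost every point of this interval is a junction. \epf

\section{Conclusion}\label{Sconcl}

For absorbing semi-continuous (S) models, the continuity of $O$ is decided by the tails of the absorption time \cite{PZ}. We have shown that its openness is decided by where the histories merge: with at least two actions, $O$ is open exactly when they merge only at atoms. Under Condition (D), the points of openness are the strategic measures that are stationary on the diffuse states. In total variation there is no obstruction in any absorbing model.

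We have not obtained a criterion for semi-continuous (W) models. Examples \ref{E2} and \ref{E3} show that it would have to account for atoms that split under small changes of the action, and for actions that are recorded in the next state. State-dependent action sets also remain to be treated.

\end{document}
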